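# Reliable Comparisons of Individualized Feature Attributions for Tree Ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

Feature attributions for tree ensembles are mostly read by comparing one feature with another. Consistency, the property behind SHAP values, was put forward to justify this. Yet it concerns one feature in two models, and on a single prediction SHAP values can order two features backwards. Here we show that for independent features SHAP comparisons are right on average, for every model. Among the individuals for whom one SHAP value exceeds another by more than any given margin, the mean gap between the effects of perturbing the two features is at least the mean gap between their SHAP values. These inequalities exactly describe the possible relations between the SHAP gap and the mean effect gap. We then show that SHAP is the only consistent and locally accurate method whose comparisons are right on average, precisely when at most one feature is binary. Neither symmetry nor linearity is assumed. We extend the guarantee to SHAP interaction values and classify the positive reweightings of SHAP that support more general decisions. On fair binary features, the largest SHAP magnitude of a depth $D$ ensemble captures at least $1/(1+(D-1)^2)$ of the best possible perturbation effect, and this constant is exact.

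## 1 Introduction

An explanation of a tree ensemble is usually used to compare features. To learn whether blood pressure or age does more to raise a patient's predicted risk, one looks at which has the larger attribution. Lundberg, Erion and Lee [1] made such comparisons their reason for replacing older heuristics with SHAP values [2], arguing that only *consistent* attributions can be compared. They also tested attributions directly, by replacing a selected feature with a random value and totaling the change in output over a test set.

However, consistency only says how one feature's attribution responds to a change of model. It does not say what we learn when one feature outranks another in a fixed model. For a single prediction, later work suggests that we may learn very little [5, 6, 7]. The experiment in [1] points to a different question: **across the individuals for whom feature $i$ is ranked above feature $j$, does perturbing $i$ really have the larger effect?**

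We show that for independent features it does, however many trees there are and however they were trained. Over such a group SHAP values never overstate the difference. Consistency alone does not provide this guarantee. In fact, unless two features are binary, every other consistent and locally accurate method gets some comparison backwards on average.

We first define reliable comparisons and show how a consistent method can fail to provide them. We then prove the guarantee, its converse, and the uniqueness theorem, and extend the guarantee to interaction values. Finally, we apply the same ideas to other attribution methods, the identification of influential features, and SHAP plots.

## 2 Unreliable comparisons in current feature attribution methods

Let $N=\{1,\dots,M\}$. Except in Section 5.4, the features $X_1,\dots,X_M$ are independent. Each takes finitely many values, at least two, all with positive probability. For a given ensemble, these values can be the intervals between its thresholds.

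Write $f_x(S)=E[f(X)\mid X_S=x_S]$. Under independence, Algorithm 1 of [1] computes this quantity when its covers are the population probabilities. The SHAP values are

$$\phi_i(x)=\sum_{S\subseteq N\setminus\{i\}}\frac{|S|!\,(M-|S|-1)!}{M!}\,\big[f_x(S\cup\{i\})-f_x(S)\big].\tag{1}$$

Let $E_i$ average a function over feature $i$, and put $E_C=\prod_{i\in C}E_i$ and $\partial_i=I-E_i$. The **effect** of feature $i$ is

$$\delta_i(x)=\partial_i f(x).$$

This is the expected drop in output when $x_i$ is replaced at random, which is the perturbation used in [1].

An attribution method assigns functions $\psi_1,\dots,\psi_M$ to each model, and we require them to be zero for the zero model. We write $\psi^f$ when the model matters. A method is *locally accurate* if $\sum_i\psi_i(x)=f(x)-Ef$. It is *consistent* if $\psi_i^{f'}(x)\ge\psi_i^f(x)$ whenever every bracket in Equation 1 is at least as large for $f'$ as for $f$.

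**Definition 1.** A method has **reliable comparisons** if, for every model, all $i\ne j$, and every real margin $\tau$,

$$E\big[(\delta_i-\delta_j)\,\mathbf 1\{\psi_i-\psi_j>\tau\}\big]\ge0.$$

Every effect has mean zero, so this only asks the method to do as well as a group of individuals chosen at random.

Even this modest requirement can fail. Consider Model B of [1],

$$f=80\cdot\text{Fever}\cdot\text{Cough}+10\cdot\text{Cough},$$

with Cough at the root, and give each symptom probability $1/4$. The Saabas method [4] credits each split on the decision path with the change it causes in the expected output. In the table, each gap is the value for Fever minus the value for Cough.

| Fever | Cough | Probability | Saabas gap | Effect gap |
|---|---|---|---|---|
| Yes | Yes | 1/16 | 37.5 | −7.5 |
| Yes | No | 3/16 | 7.5 | 22.5 |
| No | No | 9/16 | 7.5 | 2.5 |
| No | Yes | 3/16 | −42.5 | −27.5 |

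At $\tau=10$ only the first row is selected, and Definition 1 fails. Inconsistency is not the cause. With Cough numbered first, the same attributions come from the fixed-order method

$$\psi_k(x)=f_x(\{1,\dots,k\})-f_x(\{1,\dots,k-1\}),$$

which is consistent and locally accurate.

SHAP values can also be wrong on a single prediction. For $f=2x_1-3x_1x_3$ on fair $\pm1$ features, the input $(1,1,1)$ has $\phi_1-\phi_2=1/2$ and $\delta_1-\delta_2=-1$. Such failures are well studied. Bilodeau et al. [5] show that, for rich model classes, the attributions at one input do no better than guessing at inferring local model behavior in the worst case. Huang and Marques-Silva [6] show that logically irrelevant features can outrank relevant ones. Li, Yu and Low [7] prove a worst-case impossibility for linear attributions under insertion and deletion objectives.

The closest positive results we know concern the relevance of one feature. Arenas et al. [8] bound the SHAP value of an irrelevant feature in a Boolean tree, and Bhattacharjee et al. [9] show when small aggregate SHAP values justify discarding a feature. Neither infers an ordering of effects from an ordering of attributions.

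### 2.1 SHAP values as the only consistent and locally accurate attributions with reliable comparisons

SHAP values satisfy a stronger statement than Definition 1.

**Theorem 1.** *For every model, all $i\ne j$, and every $\tau$,*

$$E\big[(\delta_i-\delta_j)\mathbf 1\{\phi_i-\phi_j>\tau\}\big]\ \ge\ E\big[(\phi_i-\phi_j)\mathbf 1\{\phi_i-\phi_j>\tau\}\big]\ \ge\ 0.$$

*The first inequality also holds conditionally on $(X_i,X_j)$. For a single feature,*

$$E\big[(\delta_i-\phi_i)\mathbf 1\{\phi_i>\tau\}\mid X_i\big]\ge0.$$

Apart from both gaps having mean zero, there is no further constraint on how the mean effect gap depends on the SHAP gap.

**Theorem 2.** *Let $Z$ take finitely many real values, and let $r$ be a function such that $EZ=Er(Z)=0$ and $E[(r(Z)-Z)\mathbf 1\{Z>\tau\}]\ge0$ for all $\tau$. Then some model on independent features has $\phi_1-\phi_2$ distributed as $Z$, and*

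$$E[\delta_1-\delta_2\mid\phi_1-\phi_2]=r(\phi_1-\phi_2).$$

The weaker requirement of Definition 1 is already enough to single out SHAP values.

**Theorem 3.** *Fix the feature distribution and a depth $D\ge2$, and consider methods defined on all ensembles of trees of depth at most $D$. SHAP is the only locally accurate and consistent method with reliable comparisons if and only if at most one feature is binary.*

The uniqueness statement in [1, 2] rests on Young's theorem [3], which also assumes that features are treated symmetrically. The fixed-order method shows that this assumption cannot simply be dropped, although it can be weakened [10]. Theorem 3 replaces it with a requirement on the outcome of a perturbation experiment.

## 3 From SHAP gaps to effect gaps

We use the functional ANOVA components $f^S=\prod_{k\in S}\partial_k\prod_{k\notin S}E_k\,f$. They satisfy

$$f=\sum_S f^S,\qquad \partial_kf^S=\mathbf 1\{k\in S\}f^S,\qquad f_x(S)=\sum_{R\subseteq S}f^R(x).$$

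The Shapley value divides each component equally among its features, which gives the known formulas [11, 12]

$$\phi_i=\sum_{S\ni i}\frac{f^S}{|S|},\qquad \delta_i=\sum_{S\ni i}f^S.\tag{2}$$

The ensembles of depth at most $D$ are exactly the functions with $f^S=0$ for $|S|>D$. In one direction, each leaf involves at most $D$ features. In the other, a function of $D$ features is a linear combination of products of at most $D$ threshold indicators, and each such product is a tree.

### 3.1 SHAP gaps are conservative

The idea is that an effect gap equals the SHAP gap plus the amounts by which the SHAP gap is expected to fall when each other feature is resampled. A group selected for a large SHAP gap regresses toward the mean under resampling, so these extra terms are nonnegative on average.

Related identities on the space of coalitions underlie the potential of Hart and Mas-Colell [13] and the Poisson equation of Stern and Tettenhorst [14]. We work on the space of inputs, where they can be averaged over individuals. The regression step is the standard convexity inequality for Markov operators, in the following form.

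**Lemma 1.** *Let $g$ be a vector-valued function of the input, and let $\mathcal A$ be a finite set of vectors with costs $c(a)$. Let $a(x)$ maximize $\langle a,g(x)\rangle-c(a)$ over $\mathcal A$, with ties broken arbitrarily. Then for every $C\subseteq N$,*

$$E\langle a(X),(I-E_C)g(X)\rangle\ge0.$$

*Proof.* Let $V(x)$ be the maximum, and obtain $X'$ from $X$ by resampling the features in $C$. The choice $a(X)$ is optimal at $X$ and available at $X'$, so

$$\langle a(X),g(X)-g(X')\rangle\ge V(X)-V(X').$$

The right side has mean zero because $X$ and $X'$ have the same distribution. ∎

For real $g$, taking $\mathcal A=\{0,1\}$ with costs $0$ and $\tau$ gives

$$E[\mathbf 1\{g>\tau\}\,\partial_kg]\ge0.\tag{3}$$

*Proof of Theorem 1.* Put $g=\phi_i-\phi_j$. In Equation 2, components containing both $i$ and $j$ cancel from both gaps. Each remaining set contains exactly one of them, so $|S|=1+|S\setminus\{i,j\}|$. The operator $\sum_{k\ne i,j}\partial_k$ multiplies $f^S$ by $|S\setminus\{i,j\}|$. Hence

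$$\delta_i-\delta_j=g+\sum_{k\ne i,j}\partial_kg.\tag{4}$$

Fix $X_i$ and $X_j$ and apply Equation 3 to each term of the sum. This proves the first inequality conditionally, and so also unconditionally. The second inequality holds because $Eg=0$. For a single feature, use $\delta_i=\phi_i+\sum_{k\ne i}\partial_k\phi_i$ in the same way. ∎

### 3.2 There are no other constraints

*Proof of Theorem 2.* Let $Z$ take the values $z_1<\dots<z_m$ with probabilities $\pi_k>0$. If $m=1$, use the zero model. Otherwise, for $1\le k<m$ put

$$s_k=E[(r(Z)-Z)\mathbf 1\{Z>z_k\}]\ge0,\qquad \epsilon_k=\frac{2s_k}{n(z_{k+1}-z_k)}.$$

Set $\epsilon_0=\epsilon_m=0$, and take the integer $n$ large enough that $\epsilon_{k-1}+\epsilon_k<\pi_k$ for all $k$. Define feature 1 and two functions of it as follows, discarding values of probability zero.

| Value of $x_1$ | Probability | $g_0$ | $g_1$ |
|---|---|---|---|
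| $k$ | $\pi_k-\epsilon_{k-1}-\epsilon_k$ | $z_k$ | $0$ |
| $(k,\pm)$, for $k<m$ | $\epsilon_k$ each | $(z_k+z_{k+1})/2$ | $\pm(z_{k+1}-z_k)/2$ |

Leave feature 2 unused, and let $\chi$ be the product of $n$ further fair $\pm1$ features. Then $g=g_0+g_1\chi$ is distributed as $Z$, and $Eg_0=Eg_1=0$.

For the model $f=g_0+(n+1)g_1\chi$, Equation 2 gives $\phi_1=g$ and $\delta_1=g+ng_1\chi$. Given $x_1$, the event $g>z_k$ depends on $\chi$ only when $x_1=(k,\pm)$. Therefore

$$E[(\delta_1-g)\mathbf 1\{g>z_k\}]=n\epsilon_k(z_{k+1}-z_k)/2=s_k.$$

These tail sums, together with $E[\delta_1-g]=0$, determine $E[\delta_1\mid g]$ and show that it equals $r(g)$. ∎

### 3.3 Uniqueness

Suppose a method divides an interaction unequally between two of its features. This creates an attribution gap with no effect gap behind it. A small main effect can then make the effect gap point the other way.

**Lemma 2.** *Let $w>0$, and let $K$ be a function of the input that vanishes whenever $x_i$ equals some fixed value $v$. Suppose that*

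$$E\big[s\,u(X_i)\,\mathbf 1\{s(K+wu)>\tau\}\big]\ge0$$

*for every mean-zero function $u$ of feature $i$, every $\tau$, and both signs $s=\pm1$. Then $K=0$.*

*Proof.* Suppose $sK(x^*)=\kappa>0$, so that $x_i^*\ne v$. Choose a mean-zero $u$ supported on $\{x_i^*,v\}$, with $su(x_i^*)<0<su(v)$ and $|wu|<\kappa/2$. For $\tau=\kappa/2$, the selected event contains $x^*$ and contains no input with $x_i=v$. The expectation is therefore negative, a contradiction. ∎

*Proof of Theorem 3.* SHAP is locally accurate and consistent, and it has reliable comparisons by Theorem 1. Suppose that at most one feature is binary, and let $\psi$ have the same three properties. Applying consistency in both directions shows that

$$\text{for fixed }x,\ \psi_i^f(x)\text{ depends only on the numbers }f^S(x)\text{ with }i\in S.\tag{5}$$

*Step 1: main effects.* Add a mean-zero function $u(x_i)$ to a model. By (5), the attributions of the other features do not change. By local accuracy, $\psi_i$ increases by exactly $u$.

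*Step 2: shared interactions.* Suppose every nonzero component of $f$ contains both $i$ and $j$. We claim that $\psi_i^f=\psi_j^f$.

One of these features, say $i$, has at least three values. Fix an input $x^*$ and a value $v\ne x_i^*$. Choose mean-zero functions $\xi_k(x_k)$ with $\xi_k(x_k^*)=1$ and $\xi_i(v)=0$. The third value of feature $i$ makes this possible. Define

$$h(x)=\sum_S f^S(x^*)\prod_{k\in S}\xi_k(x_k).$$

The summands are the components of $h$, so $h$ is an ensemble of depth at most $D$. By (5), $\psi^h(x^*)=\psi^f(x^*)$. All components vanish when $x_i=v$, so (5) also shows that $K=\psi_i^h-\psi_j^h$ vanishes there.

Since $\partial_ih=\partial_jh=h$, the model $h+u(x_i)$ has effect gap $u$. By Step 1 its attribution gap is $K+u$. Reliable comparisons for the ordered pairs $(i,j)$ and $(j,i)$ give the hypothesis of Lemma 2. Thus $K(x^*)=0$, which proves the claim.

*Step 3: all models.* We finish with a version of Young's induction [3]. Let $\mathcal F_A$ contain the ensembles of depth at most $D$ whose nonzero components all contain $A$. We show that $\psi=\phi$ on $\mathcal F_A$ by downward induction on $|A|$.

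Let $f\in\mathcal F_A$. For $k\notin A$, the model $\partial_kf$ lies in $\mathcal F_{A\cup\{k\}}$ and has the same components containing $k$ as $f$ does. Hence

$$\psi_k^f=\psi_k^{\partial_kf}=\phi_k^{\partial_kf}=\phi_k^f.$$

In the base case $A=N$ there is no such $k$. Within $A$, all features receive the same value of $\psi$ by Step 2, and the same value of $\phi$ by Equation 2. Local accuracy forces these two values to agree. Taking $A=\emptyset$ gives uniqueness.

*Two binary features.* Suppose $X_i,X_j\in\{0,1\}$ have means $p_i,p_j$. Then $f^{\{i,j\}}(x)=\theta(f)(x_i-p_i)(x_j-p_j)$ for a number $\theta(f)$. With $e_i$ the $i$th unit vector, define

$$\psi=\phi+\epsilon\,\theta(f)(e_i-e_j).$$

This method is locally accurate, and it differs from SHAP because $D\ge2$. Its gaps differ from the SHAP gaps by constants, so it has reliable comparisons. At every $x$,

$$\theta(f)=\frac{[f_x(\{i,j\})-f_x(\{j\})]-[f_x(\{i\})-f_x(\emptyset)]}{(x_i-p_i)(x_j-p_j)},$$

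and the same holds with $i$ and $j$ exchanged. So $\psi_i$ and $\psi_j$ are each obtained by changing two weights in Equation 1 by $O(\epsilon)$. For small $\epsilon>0$ all weights stay positive, and $\psi$ is consistent. ∎

## 4 SHAP interaction values

The SHAP interaction values $\Phi_{i,j}$ of [1] have a similar guarantee. The total interaction $2\Phi_{i,j}$ is the Shapley interaction index, which in terms of components is [15]

$$2\Phi_{i,j}=\sum_{S\supseteq\{i,j\}}\frac{f^S}{|S|-1}.$$

The corresponding effect is $\delta_{ij}=\partial_i\partial_jf$, the expected drop in the effect of $i$ when $j$ is replaced.

**Theorem 4.** *For distinct $i,j,l$ and every $\tau$,*

$$E\big[(\delta_{ij}-2\Phi_{i,j})\mathbf 1\{\Phi_{i,j}>\tau\}\big]\ge0,$$

$$E\big[\big(\delta_{ij}-\delta_{il}-2(\Phi_{i,j}-\Phi_{i,l})\big)\mathbf 1\{\Phi_{i,j}-\Phi_{i,l}>\tau\}\big]\ge0.$$

*Proof.* For the first inequality take $g=2\Phi_{i,j}$ and $J=\{i,j\}$. For the second take $g=2(\Phi_{i,j}-\Phi_{i,l})$ and $J=\{i,j,l\}$. In both cases every surviving component has exactly two features in $J$, so $|S|-1=1+|S\setminus J|$. The corresponding effect or effect gap is therefore $g+\sum_{k\notin J}\partial_kg$. Apply Equation 3. ∎

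## 5 Applications

### 5.1 Other decisions and other attribution methods

A comparison is one of many decisions that can be based on attributions. A *decision rule* chooses $a(x)$ from a finite set $\mathcal A\subset\mathbb R^M$ so as to maximize $\langle a,\psi(x)\rangle-c(a)$. Its *score* is $E\langle a,\delta\rangle$. Three basic rules are:

1. Threshold: $\mathcal A=\{0,e_i\}$, with cost $\tau$ for acting.
2. Comparison: $\mathcal A=\{0,e_i-e_j\}$, with cost $\tau$ for acting.
3. Top feature: $\mathcal A=\{0,e_1,\dots,e_M\}$, with no costs.

Applied to $-f$, the last rule replaces the most negative feature, as in the experiment of [1].

Call a method *weighted* if $\psi_i=\sum_{S\ni i}w_{S,i}f^S$ for fixed numbers $w_{S,i}>0$. Such methods need not be locally accurate. They include SHAP, the effects $\delta$ themselves, Beta Shapley values [16], and Banzhaf values, for which $w_{S,i}=2^{1-|S|}$.

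**Theorem 5.** *For a weighted method the following are equivalent, where (a) and (b) range over all models and all independent distributions.*

*(a) Every decision rule has a nonnegative score.*

*(b) The three basic rules have nonnegative scores.*

*(c) There are numbers $\lambda_C\ge0$ such that $w_{S,i}=1/b(S)$, where $b(S)=\sum_{C:\,C\cap S\ne\emptyset}\lambda_C$.*

SHAP is the case where $\lambda_C=1$ for singletons and $\lambda_C=0$ otherwise. The necessity of $\lambda_C\ge0$ is analogous to the Beurling–Deny criterion for Markov generators.

*Proof.* Assume (c). The operator $B=\sum_C\lambda_C(I-E_C)$ multiplies $f^S$ by $b(S)$, so $\delta=B\psi$. Lemma 1 then gives (a), which implies (b).

Now assume (b). We first show that $w_{S,i}$ does not depend on $i$. Let the features be uniform on $\{-1,0,1\}$, and take $i,j\in S$. For the model $\prod_{k\in S}x_k+u(x_i)$ with $u$ of mean zero, the effect gap is $u$. The attribution gap is $K+w_{\{i\},i}u$, where $K=(w_{S,i}-w_{S,j})\prod_{k\in S}x_k$. Lemma 2 gives $w_{S,i}=w_{S,j}$.

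Put $b(S)=1/w_{S,i}$ and $b(\emptyset)=0$. Define real numbers $\lambda_C$ by Möbius inversion of

$$b(N)-b(N\setminus R)=\sum_{C\subseteq R}\lambda_C.$$

Then $\lambda_\emptyset=0$ and $b$ has the form in (c), so it remains to prove that $\lambda_R\ge0$ for nonempty $R$. Define $B$ as above. For any function $G$, the model $BG$ has $\psi_i=\partial_iG$ and $\delta_i=B\partial_iG$. From here on, let each feature equal 1 with a small probability $p$ and 0 otherwise.

*The case $R\ne N$.* Choose $i\notin R$ and $\epsilon>0$. Let $G=(x_i-p)g$, where $g$ depends only on the other features. It equals $\epsilon$ when they are all 1, equals $-1$ when their zeros are exactly $R$, and equals 0 otherwise. Then $\psi_i=G$. For small $p$, the event $\psi_i>\epsilon/2$ contains only the all-ones input.

At that input, as $p\to0$, we have $G\to\epsilon$ and $E_RG\to-1$, while $E_CG\to0$ for every other nonempty $C$. So $\delta_i\to\epsilon b(N)+\lambda_R$ there. The threshold rule makes this limit nonnegative. Now let $\epsilon\to0$.

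*The case $R=N$.* Let $P=\prod_kx_k$ and $G=P+p^{M+1}\sum_kx_k$. Then $\psi_i>0$ when $x_i=1$ and $\psi_i<0$ when $x_i=0$. The top feature rule therefore picks a feature equal to 1, and does nothing at the all-zeros input. The additive part of $G$ contributes $O(p^{M+1})$ to the score.

For the other part, note that $E_CP=p^{|C|}\prod_{k\notin C}x_k$. At the chosen feature $i$, the value $\partial_iE_CP$ equals $(1-p)p^{|C|}$ if $i\notin C$ and all features outside $C$ are 1. Otherwise it is zero.

For $C\ne N$, this event includes the input whose zeros are exactly $C$. Its probability thus lies between $p^{M-|C|}(1-p)^{|C|}$ and $p^{M-|C|}$. Hence $E\sum_ia_i\partial_iE_CP$ equals $p^M(1+O(p))$ for every $C\ne N$, including $C=\emptyset$, and equals zero for $C=N$. The score is therefore $p^M(\lambda_N+O(p))$, so $\lambda_N\ge0$. ∎

The functions $b$ in (c) are subadditive. Any such method that gives main effects their full weight, $w_{\{i\},i}=1$, must therefore have $w_{S,i}\ge1/|S|$. So SHAP discounts interactions as heavily as the guarantee allows. Banzhaf values give a three-way interaction weight $1/4$ and lose the guarantee.

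### 5.2 Identification of influential features

Scores can also be compared with the best possible choice, made with knowledge of the effects. The loss is bounded in terms of the depth alone, whatever the number of trees or features.

**Theorem 6.** *Let $f$ be an ensemble of depth at most $D$.*

*(a) For any independent distribution and all $i\ne j$,*

$$E\big[(\delta_i-\delta_j)\mathbf 1\{\phi_i>\phi_j\}\big]\ge\frac{E\max(\delta_i-\delta_j,0)}{1+2(D-1)^2}.$$

*(b) For fair binary features, let $i^*(x)$ maximize $|\phi_i(x)|$, and let $\sigma(x)\in\{\pm1\}$ be the sign of $\phi_{i^*}(x)$, chosen arbitrarily at zero. Then*

$$E[\sigma\,\delta_{i^*}]\ge\frac{E\max_i|\delta_i|}{1+(D-1)^2}.$$

*The constant in (b) is the best possible for every $D$.*

We do not claim that the constant in (a) is sharp. Both parts use Markov's polynomial inequality: a polynomial of degree at most $d$ satisfies $|q'(1)|\le d^2\max_{[-1,1]}|q|$. We transfer it to functions of the input as Eskenazis and Ivanisvili [17] do.

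*Proof.* For $U\subseteq N$, put $\Lambda=\sum_{k\in U}\partial_k$ and $T_t=\prod_{k\in U}(E_k+t\partial_k)$. For $t\in[0,1]$, the operator $T_t$ is an average of operators $E_C$, so it does not increase $E\|g\|_\infty$ for any vector-valued $g$. For fair binary features this holds for all $t\in[-1,1]$, since $T_t$ is then an average of coordinate flips.

Suppose each component of $g$ involves at most $d$ features of $U$. Choose $h(x)$ with $\|h\|_1\le1$ and $\langle h,\Lambda g\rangle=\|\Lambda g\|_\infty$. The polynomial $q(t)=E\langle h,T_tg\rangle$ has degree at most $d$, and $q'(1)=E\|\Lambda g\|_\infty$. Markov's inequality, rescaled to $[0,1]$, gives

$$E\|\Lambda g\|_\infty\le2d^2E\|g\|_\infty.\tag{6}$$

For fair binary features no rescaling is needed, and the factor 2 can be omitted. From here on let $d=D-1$.

(a) Take $g=\phi_i-\phi_j$ and $U=N\setminus\{i,j\}$. Equations 4 and 6 give $E|\delta_i-\delta_j|\le(1+2d^2)E|g|$. Both gaps have mean zero, so the same inequality holds for their positive parts. Apply Theorem 1 with $\tau=0$.

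(b) Code the features as $\pm1$, and take $U=N$ and $g_i=x_i\phi_i$. For $i\in S$, the function $x_if^S$ is a multiple of $\prod_{k\in S\setminus\{i\}}x_k$. So the components of $g$ involve at most $d$ features, and $x_i\delta_i=g_i+\Lambda g_i$.

The vector $a=\sigma x_{i^*}e_{i^*}$ maximizes $\langle a,g\rangle$ over $\{\pm e_1,\dots,\pm e_M\}$. By Lemma 1,

$$E[\sigma\delta_{i^*}]=E\langle a,g+\Lambda g\rangle\ge E\|g\|_\infty.$$

Equation 6 without the factor 2 gives $E\max_i|\delta_i|\le(1+d^2)E\|g\|_\infty$, which proves the bound.

For sharpness, let $Q$ be the Chebyshev polynomial of degree $d$, so that $|Q|\le1$ on $[-1,1]$, $Q(1)=1$, and $Q'(1)=d^2$. Put $H(z)=Q((z_1+\dots+z_n)/n)$. On disjoint blocks of fair $\pm1$ features, define

$$G=(1+\eta)x_0+\sum_{r=1}^{m}y_rH(z^{(r)}),\qquad f=\Lambda G,$$

where $\eta>0$. This is an ensemble of depth at most $D$, and $\phi_k=\partial_kG$. We have $|\phi_0|=1+\eta$, while every other SHAP value has magnitude at most 1. The rule always picks $x_0$ and scores $1+\eta$.

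However, when the block $z^{(r)}$ is all ones, the effect of $y_r$ has magnitude

$$1+\tfrac n2\big(Q(1)-Q(1-2/n)\big).$$

As $m\to\infty$, some block is all ones with probability tending to 1. Letting $n\to\infty$ next sends this magnitude to $1+d^2$. Finally let $\eta\to0$. ∎

### 5.3 SHAP plots

The single-feature part of Theorem 1 gives a precise reading of the plots introduced in [1], at the population level. Cut a row of a *summary plot* at any point. The individuals to the right of the cut have a mean effect at least as large as their mean SHAP value.

In a *dependence plot*, the same holds for the individuals above any height on any vertical line. Since $E[\delta_i\mid X_i]=E[\phi_i\mid X_i]$, the reverse inequality holds for those below. So the vertical dispersion never exaggerates the mean difference in effect between the upper and lower groups.

### 5.4 Dependent features

Independence cannot be weakened to pairwise independence. Let $X_1$ and $X_2$ be independent fair signs, and let $X_3=X_1X_2$. Write $f=2x_2+3x_1x_3$ as a stump plus a tree of depth two.

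Each tree sees only independent features, so Tree SHAP returns $\phi_2=2x_2$ and $\phi_1=\tfrac32x_1x_3$. Replacing a feature by a draw from its marginal gives $\delta_2=2x_2$ and $\delta_1=3x_1x_3$. On the data,

$$\phi_2-\phi_1=x_2/2,\qquad \delta_2-\delta_1=-x_2,$$

so the comparison is backwards for every individual.

## 6 Conclusion

Consistency does not by itself make feature attributions comparable, and SHAP values can misorder two features on a single prediction. For independent features, however, SHAP comparisons are right on average at every margin, and we have determined exactly which relations between SHAP gaps and mean effect gaps can occur. When at most one feature is binary, no other consistent and locally accurate method has reliable comparisons. The same reasoning covers interaction values and general decision rules, and it bounds the loss from using SHAP values to select influential features. These guarantees concern averages over individuals when one feature is replaced at a time, and they can fail under feature dependence.
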